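# A Converse to the Strong Convergence Theorem for the Hybrid Vector Proximal Point Method

Claude

*Autonomous unpublished manuscript*

**Abstract**
In this paper, we study how far the convergence theorem for the hybrid vector proximal point method of Iusem, Melo and Serra can be strengthened. They proved that the iterates converge strongly, with square-summable steps, whenever the sublevel sets generated by the method have a common point. We prove a converse for constant proximal parameters: every sequence in a Hilbert space with these two properties is, term by term after four initial iterations, the orthogonal projection of the iterates for some Lipschitz convex problem on a larger space. Every finite sequence can be reproduced with two smooth objectives. We also show that the objective values of Lipschitz problems can converge arbitrarily slowly. Finally, for one smooth objective the number of $\varepsilon$-fluctuations of the iterates is polynomially bounded, whereas for two smooth objectives there is no uniform bound, and no uniform rate of metastability, even in $\mathbb R^6$.

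**Keywords** Proximal method · Vector optimization · Strong convergence · Lower bounds · Metastability

**Mathematics Subject Classification** 90C25 · 90C29 · 90C48 · 90C60

## 1 Introduction

In this paper, we analyze the worst-case behavior of a strongly convergent method for the problem

$$\min{}_K\ F(x)\qquad\text{subject to}\quad x\in\mathscr H. \tag{1}$$

Here $\mathscr H$ is a real Hilbert space, the cone $K\subset\mathbb R^m$ is closed, convex and pointed with nonempty interior, and $F:\mathscr H\to\mathbb R^m$ is $K$-convex. A point $x^*$ is weakly efficient if $F(x^*)-F(x)\notin\operatorname{int}K$ for all $x$.

The proximal point method was extended to (1) by Bonnel, Iusem and Svaiter [4]. By Güler's example [7], its convergence may fail to be strong even when $m=1$. For scalar problems, strong convergence can be forced by projecting the initial point onto the intersection of two halfspaces, as in Haugazeau [8], Solodov and Svaiter [14], and Bauschke and Combettes [1]; see also [2]. Iusem, Melo and Serra [9] brought this technique to (1) with their hybrid vector proximal point method (HVPPM), which stores a nonincreasing sequence of objective values, called levels, and uses them to position its halfspaces. Assuming that the corresponding sublevel sets have a common point, they proved that

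$$x^k\to\hat x\ \text{ strongly},\qquad \|x^k-x^0\|\le\rho,\qquad \sum_{k\ge0}\|x^{k+1}-x^k\|^2\le\rho^2, \tag{2}$$

where $\hat x$ is weakly efficient and $\rho:=\|\hat x-x^0\|$.

A rate for $\|x^k-\hat x\|$ is not to be expected in this generality. Indeed, Pang [12, Section 7] gave examples of slow convergence for Haugazeau's algorithm, which are the closest lower bounds known to us. Related methods do, however, satisfy other uniform estimates. The scalar proximal point method with a constant parameter has objective error $O(1/k)$ [7], and in $\mathbb R^n$ the length of its trajectory is at most a dimensional constant times the initial distance to the solution set [5]. The Halpern-type proximal method [11] and Dykstra's algorithm [13] have uniform *rates of metastability*. This means that, given $\varepsilon>0$ and $g:\mathbb N\to\mathbb N$, one can bound in advance the first $k$ for which $\{x^k,\dots,x^{k+g(k)}\}$ has diameter less than $\varepsilon$.

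We show that HVPPM satisfies none of these estimates. With constant proximal parameters, we prove the following.

- Every strongly convergent sequence with square-summable steps is the orthogonal projection of $x^4,x^5,\dots$ for some Lipschitz convex problem on a larger Hilbert space. The value of $\rho$ is optimal up to an absolute factor, and finite segments can be obtained with two smooth objectives (Theorem 4.1).
- For Lipschitz objectives on $\ell^2$, the objective errors and the proximal residuals can exceed any given null sequence infinitely often (Theorem 4.2).
- There are problems on $\mathbb R^6$ with two objectives, a fixed Lipschitz constant for the gradients and $\rho\le1$, for which $\|x^{2k}-x^k\|\ge10^{-4}$ for all $k$ from $1$ up to any prescribed index (Theorem 4.3).

The last phenomenon is specific to the vector setting, because a polynomial bound on fluctuations holds for one smooth objective. A polynomial bound also holds, under the assumptions of [9] alone, for the points at which the levels are attained (Theorem 4.4).

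Theorem 4.1 is in the spirit of the result of Greenbaum, Pták and Strakoš [6] that GMRES can have any nonincreasing convergence curve. Building a convex function around a prescribed trajectory is also an established technique; see [3,15]. To our knowledge, no such description has been obtained for a method of Haugazeau type.

Section 2 recalls the method. Section 3 gives conditions under which a sequence is generated by HVPPM. Section 4 constructs such sequences and proves the main results, and Section 5 concludes.

## 2 Notation and Preliminary Results

We write $z\preceq z'$ if $z'-z\in K$, and $P_D$ for the projection onto a closed convex set $D$. As in [9], we fix a compact set $C\subset K^*\setminus\{0\}$ which generates the dual cone $K^*$, and we assume that $\langle F(\cdot),w\rangle$ is lower semicontinuous for all $w\in C$. For $\xi\in\mathbb R^m$, let

$$\psi_\xi(x):=\max_{w\in C}\langle F(x)-\xi,w\rangle .$$

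When $K=\mathbb R^m_+$, we take $C$ to be the canonical basis. This includes *scalar* problems, where $m=1$. **Throughout the paper, $x^0=0$.** For a vector $u$ in a Hilbert space, define the affine function

$$\omega_u(z):=\langle u,u-z\rangle=\tfrac12\big(\|u\|^2-\|z\|^2+\|u-z\|^2\big). \tag{3}$$

**Hybrid Vector Proximal Point Method [9].** Let $\{\alpha_k\}$ be bounded with $\inf_k\alpha_k>0$, and let $F^{lev}_{-1}:=F(x^0)$. For $k=0,1,\dots$, perform the following steps.

**Step 1.** Find the unique $\tilde x^k$ such that $\tilde v^k:=\alpha_k(x^k-\tilde x^k)\in\partial\psi_{F^{lev}_{k-1}}(\tilde x^k)$.

**Step 2.** If $F(\tilde x^k)\preceq F^{lev}_{k-1}$, set $F^{lev}_k:=F(\tilde x^k)$. Otherwise set $F^{lev}_k:=F^{lev}_{k-1}$.

**Step 3.** Set $x^{k+1}:=P_{H_k\cap W_k}(0)$, where

$$H_k:=\{x\mid\langle\tilde v^k,x-\tilde x^k\rangle+\psi_{F_k^{lev}}(\tilde x^k)\le0\},\qquad W_k:=\{x\mid\omega_{x^k}(x)\le0\}.$$

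The original method stops when $\tilde x^k=x^k$. We omit this test: in that case $x^k$ is weakly efficient, all later iterates equal $x^k$, and Proposition 2.1 below remains valid.

Let $S_k:=\{x\mid F(x)\preceq F_k^{lev}\}$. The convergence analysis in [9] rests on the following assumption.

**(A1)** The set $S:=\bigcap_kS_k$ is nonempty.

Under (A1), we write $\hat x:=P_S(0)$ and $\rho:=\|\hat x\|$.

**Proposition 2.1** ([9, Lemmas 3.2, 4.1, 4.2 and Theorem 4.1]) *Under* (A1), *the point $\hat x$ is weakly efficient and* (2) *holds. Moreover, $S_k\subset W_k$ and $\|\tilde x^k-x^k\|\le\|x^{k+1}-x^k\|$ for all $k$.*

All our examples use $\alpha_k\equiv1$. They apply to any constant parameter $\alpha$ after multiplying $F$ by $\alpha$.

A *smooth pair* is a problem (1) with $K=\mathbb R^2_+$ whose two objectives are convex, have a common minimizer, and have $L_0$-Lipschitz gradients. Here $L_0$ is an absolute constant, fixed in the proof of Proposition 3.1. Any common minimizer belongs to $S$, so (A1) holds and $\rho$ is at most its norm.

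The number of *$\varepsilon$-fluctuations* of a sequence $\{z^k\}$, denoted by $\mathcal N_\varepsilon(\{z^k\})$, is the supremum of the integers $n$ for which there are indices

$$i_1<k_1\le i_2<k_2\le\dots\le i_n<k_n\quad\text{with}\quad\|z^{k_l}-z^{i_l}\|\ge\varepsilon\ \text{ for all } l. \tag{4}$$

See [10] for the relation between this notion and metastability.

The next lemma describes halfspaces that move the method from one given point to another.

**Lemma 2.1** *Let $u\ne u'$ and $\mu\ge0$ satisfy $\omega_u(u')\le0$ and $\mu\,\omega_u(u')=0$. Put $g:=\omega_{u'}-\mu\omega_u$. Then:*

*a) $u'$ is the projection of the origin onto $\{g\le0\}\cap\{\omega_u\le0\}$;*

*b) $g(u)\ge\|u'-u\|^2$ and $\|u'\|^2\ge\|u\|^2+\|u'-u\|^2$.*

*Proof* The intersection in (a) contains $u'$ and is contained in $\{\omega_{u'}\le0\}$, whose point of least norm is $u'$. For (b), use $g(u)=\omega_{u'}(u)=\|u'-u\|^2-\omega_u(u')$ and (3). □

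## 3 Problems with Prescribed Iterates

In this section, we give a geometric condition under which a sequence is generated by HVPPM. The first three iterations will be used to store an optimal level. From then on, the term $\psi_{F_k^{lev}}(\tilde x^k)$ allows an affine piece of the objective to determine $H_k$, however small its slope is.

**Definition 3.1** Let $X$ be a real Hilbert space, $p\in X\setminus\{0\}$ and $4\le N\le\infty$. Put $u^3:=\frac{67}{68}p$. For $3\le k<N$, let $u^{k+1}\in X$ and $\mu_k\ge0$ be given, with $\mu_3=0$. Write

$$\omega_k:=\omega_{u^k},\qquad g_k:=\omega_{k+1}-\mu_k\omega_k .$$

We call $\{u^k\}$ *admissible with center $p$* if the following hold for all $3\le j,k<N$:

- **(P1)** $\|u^{k+1}-p\|\le\|p\|/100$, and $u^k\to p$ if $N=\infty$;
- **(P2)** $u^{k+1}\ne u^k$ and $\omega_k(u^{k+1})\le0$, with $\omega_k(u^{k+1})=0$ if $\mu_k>0$;
- **(P3)** $g_k(p)<0$;
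- **(P4)** if $\mu_k>0$, then $g_k(0)\le0$ and $g_k(u^j)\le0$ for $j\ne k$;
- **(P5)** if $\mu_k=\mu_j=0$ and $j>k$, then $g_k(u^j)\le0$.

Two cases are automatic. Condition (P2) for $k=3$ follows from (P1), and the case $j=3$ of (P4) follows from $g_k(0)\le0$ and (P3). Note also that admissibility is preserved by truncation and by linear isometries.

By Lemma 2.1 and (P3), we have $g_k(u^k)>0>g_k(p)$, so $g_k$ is not constant. Define

$$\bar g_k:=\frac{g_k}{\|\nabla g_k\|},\qquad \gamma_k:=\bar g_k(u^k),\qquad J_k:=\{j\mid 3\le j<N,\ \bar g_k(u^j)+\gamma_j>0\}.$$

Then

$$0<\gamma_k<\|u^k-p\|. \tag{5}$$

The set $J_k$ contains $k$. It is finite even when $N=\infty$, because $\bar g_k(u^j)+\gamma_j\to\bar g_k(p)<0$ as $j\to\infty$.

Suppose that $\|p\|=68$. We call a convex function $\phi:X\to[0,\infty)$ *adapted* if it is $\frac14$-Lipschitz, $\phi(p)=0$, and there are numbers $\beta_k\in(0,\gamma_k/4]$ such that

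$$\phi\ge\beta_k\bar g_k\ \text{ on }X,\quad\text{with equality at }\ \tilde u^k:=u^k-\beta_k\nabla\bar g_k\qquad(3\le k<N). \tag{6}$$

**Lemma 3.1** *Let $\{u^k\}$ be admissible with $\|p\|=68$. Then:*

*a) there is an adapted function for which $\beta_k=\frac14\min_{j\in J_k}\gamma_j$ whenever $\mu_k>0$;*

*b) if $N<\infty$, there is an adapted function with $1$-Lipschitz gradient.*

*Proof* a) We first choose positive numbers $\beta_k$ such that

$$\beta_k\le\gamma_j/4\quad(j\in J_k),\qquad\qquad \beta_k\bar g_k(u^j)\le\beta_j\gamma_j/4\quad(j\ne k). \tag{7}$$

For all $k$ with $\mu_k>0$, take the value in the statement. The second condition then holds by (P4). Treat the remaining indices $k$ in increasing order. The second condition restricts $\beta_k$ only through those $j\ne k$ with $\bar g_k(u^j)>0$. These lie in the finite set $J_k$, and by (P5) each has $\mu_j>0$ or $j<k$. Hence $\beta_j$ has already been chosen, and any sufficiently small $\beta_k$ works.

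Let $\phi:=\max\{0,\sup_k\beta_k\bar g_k\}$. By (5) and (P1), $\beta_k\le1/4$. Together with (P3), this shows that $\phi$ is finite, $\frac14$-Lipschitz and zero at $p$.

Fix $j$, and note that $\beta_j\bar g_j(\tilde u^j)=\beta_j(\gamma_j-\beta_j)\ge\frac34\beta_j\gamma_j$. For $k\ne j$, we have

$$\beta_k\bar g_k(\tilde u^j)\le\beta_k\bar g_k(u^j)+\beta_k\beta_j .$$

The right-hand side is negative if $j\notin J_k$, and by (7) it is at most $\frac12\beta_j\gamma_j$ if $j\in J_k$. This proves (6).

b) Now $\phi$ is a maximum of finitely many affine functions. By (7) and (P3), exactly one of them is active at $p$ and at each $u^j$ with $3\le j<N$. Thus, for some $\delta>0$, the function $\phi$ is affine on the balls of radius $2\delta$ around these points.

Convolve $\phi$, on the finite-dimensional span of the vectors $\nabla\bar g_k$, with an even smooth probability density supported in the ball of radius $\delta$. The result $\phi_\delta$ is convex and $\frac14$-Lipschitz, and its gradient is Lipschitz. It majorizes $\phi$ and agrees with $\phi$ on the balls of radius $\delta$ around the above points. For small $\kappa>0$, the function $\kappa\phi_\delta$ has $1$-Lipschitz gradient and is adapted, with $\kappa\beta_k$ in place of $\beta_k$. □

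We now add the initial iterations.

**Proposition 3.1** *Let $\{u^k\}\subset X$ be admissible with center $p$. Let $\mathscr H:=X\times\mathbb R$ and $\alpha_k\equiv1$.*

*a) There is a convex, $\|p\|$-Lipschitz function $f$ on $\mathscr H$, with $\min f=f(p,0)=0$, for which HVPPM generates $x^k=(u^k,0)$ for all integers $3\le k\le N$. Moreover, whenever $\mu_k>0$,*

$$\|x^k-\tilde x^k\|=\tfrac14\min_{j\in J_k}\gamma_j,\qquad f(\tilde x^k)\ge3\|x^k-\tilde x^k\|^2. \tag{8}$$

*b) If $N<\infty$, the same points $x^0,\dots,x^N$ are generated for a smooth pair with common minimizer $(p,0)$.*

*Proof* Replacing $F$ by $\lambda^2F(\cdot/\lambda)$ multiplies $x^k$, $\tilde x^k$ and the Lipschitz constant of $F$ by $\lambda$, and preserves the Lipschitz constants of the gradients. We may therefore assume that $\|p\|=68$.

For $(u,t)\in\mathscr H$, put $s:=\langle u,p\rangle/68$. A pair of numbers $(s,t)$ will denote the point $(sp/68,t)$. Consider the function

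$$\max\{4220-64s-8t,\ \ 260-4s+6t,\ \ 67-s,\ \ -1/2\}.$$

Exactly one piece is active at each point in the table below. Convolving in $(s,t)$ with a fixed even smooth probability density of small support, we obtain a convex function $h\ge-1/2$. It is $65$-Lipschitz and nonincreasing in $s$, has Lipschitz gradient, and takes the following values.

| $(s,t)$ | $(0,0)$ | $(64,8)$ | $(68,2)$ | $(66,0)$ | $(67,0)$ | $(68,0)$ |
|---|---|---|---|---|---|---|
| $h$ | $4220$ | $60$ | $0$ | $1$ | $0$ | $-1/2$ |
| $\nabla h$ | $(-64,-8)$ | $(-64,-8)$ | $(-4,6)$ | $(-1,0)$ | $(-1,0)$ | $(0,0)$ |

a) Let $\phi$ be any adapted function, regarded as a function on $\mathscr H$ independent of $t$, and let $f:=\max\{h,\phi\}$. Then $\min f=f(p,0)=0$. On the $(s,t)$-plane we have $\phi\le|68-s|/4$. Hence $f=h$, and so $\nabla h\in\partial f$, at the first four points of the table. We follow the iterations.

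*Iteration $0$.* We get $\tilde x^0=(64,8)$, the level becomes $60$, and $H_0=\{\omega_{\tilde x^0}\le0\}$. Thus $x^1=(64,8)$.

*Iteration $1$.* We get $\tilde x^1=(68,2)$, the level becomes $0$, and $H_1=\{260-4s+6t\le0\}$. Since

$$\omega_{(65,0)}-\tfrac{15}{16}\,\omega_{(64,8)}=\tfrac54(260-4s+6t),\qquad\omega_{(64,8)}(65,0)=0,$$

Lemma 2.1 gives $x^2=(65,0)$.

*Iteration $2$.* We get $\tilde x^2=(66,0)$ and $f(\tilde x^2)=1$. The level remains $0$, and $H_2=\{s\ge67\}\subset W_2$. Thus $x^3=(u^3,0)$.

*Iteration $k$, for $3\le k<N$.* Assume that $x^k=(u^k,0)$ and that the level is $0$. We claim that $s\ge67$ at $(\tilde u^k,0)$. For $k=3$, this holds because $-\nabla\bar g_3=u^4/\|u^4\|$ and $\langle u^4,p\rangle>0$. For $k\ge4$, it holds because (5) and (P1) give $\|\tilde u^k-p\|\le\frac54\|u^k-p\|<1$.

Consequently, $h(\tilde u^k,0)\le0$, and (6) yields

$$f(\tilde u^k,0)=\beta_k(\gamma_k-\beta_k)\ge3\beta_k^2>0,\qquad(\beta_k\nabla\bar g_k,0)\in\partial f(\tilde u^k,0).$$

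It follows that $\tilde x^k=(\tilde u^k,0)$, the level remains $0$, and $H_k=\{g_k\le0\}\times\mathbb R$. By (P2) and Lemma 2.1, $x^{k+1}=(u^{k+1},0)$. Choosing $\phi$ as in Lemma 3.1 (a) gives (8).

b) Choose $\phi$ as in Lemma 3.1 (b), keep $f=\max\{h,\phi\}$, and set

$$F_1:=h,\qquad F_2:=\phi+15\max\{66-s,0\}^2 .$$

Both functions are minimized at $(p,0)$. Their gradients are $L_0$-Lipschitz, where $L_0:=\max\{\operatorname{Lip}(\nabla h),31\}$.

At the points $(0,0)$, $(64,8)$ and $(68,2)$, the values of $F_1$ are $4220$, $60$ and $0$. The values of $F_2$ are, respectively, at least $65340$, between $60$ and $61$, and $0$. In each of these two moves both objectives decrease, and $F_2$ decreases at least as much as $F_1$. The maximum defining $\psi$ is therefore attained by the first objective. Hence iterations $0$ and $1$ produce the same points and halfspaces as in (a), and $F_1^{lev}=(0,0)$.

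At this level, $\psi_{(0,0)}=\max\{F_1,F_2\}$ majorizes $f$ and equals $f$ on $\{s\ge66\}$. This set contains the points $\tilde x^k$, $2\le k<N$, found in (a). The values and subgradients used there are thus valid for $\psi_{(0,0)}$. Since the values are positive, the level does not change, and the iterations coincide. □

## 4 Worst-Case Analysis of HVPPM

This section has three parts. The first constructs admissible sequences, the second proves the lower bounds, and the third establishes uniform estimates that do hold.

### 4.1 Some Auxiliary Constructions

A *block* is a linearly independent list $b_1,\dots,b_n$, with $n\ge2$, such that for all $i<j$,

$$\omega_{b_i}(b_j)=0\ \text{ if } j\in\{i+1,n\},\qquad\omega_{b_i}(b_j)>0\ \text{ otherwise}. \tag{9}$$

The norms $\|b_i\|$ increase with $i$, by Lemma 2.1 (b). We first show that every finite sequence is a linear image of a block, with bounds independent of its length.

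**Lemma 4.1** *Let $E$ be a real Hilbert space, $n\ge2$ and $R>0$. Let $\zeta_1,\dots,\zeta_n\in E$ satisfy $\|\zeta_i\|\le R$ and $\sum_{i<n}\|\zeta_{i+1}-\zeta_i\|^2\le R^2$. Then there are a block with $\|b_1\|\ge2$ and $\|b_n\|\le5$, and a linear map $T$ from its span to $E$, such that $\|T\|\le3R$ and $Tb_i=\zeta_i$ for all $i$.*

*Proof* We may assume that $R=1$. For $1\le i<n$, let

$$\eta_i:=\frac{\zeta_i}2-\frac{\zeta_n}4,\qquad a_i:=\Big(\eta_i,\ \sqrt{3-\|\eta_i\|^2},\ \cos\frac in,\ \sin\frac in\Big)\in E\times\mathbb R^3 .$$

The points $a_i$ are distinct and have norm $2$. Since $r\mapsto\sqrt{3-r^2}$ is $1$-Lipschitz on $[0,1]$,

$$\sum_{i=1}^{n-2}\|a_{i+1}-a_i\|^2\le\frac12+\frac1n\le1 .$$

Put $\sigma_0:=1$, $\sigma_{n-1}:=0$, and $\sigma_i:=\|a_{i+1}-a_i\|/\sqrt2$ for $1\le i\le n-2$. For $1\le i<n$, let $\tau_i:=(\sigma_{i-1}^2+\sigma_i^2)^{1/2}$, so that $\sum_i\tau_i^2\le2$.

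Enlarge $\mathbb R\times(E\times\mathbb R^3)$ by new orthonormal vectors $e_0,\dots,e_{n-1},e'_1,\dots,e'_{n-1}$, and define

$$b_i:=(2,a_i)+\big(\sigma_{i-1}e_{i-1}+\sigma_ie_i\big)+\Big(\tau_ie_i'+2\sum_{r<i}\tau_re_r'\Big)\qquad(1\le i<n),$$

$$b_n:=(4,0)+2\sum_{r<n}\tau_re_r' .$$

For $i<j$, the three groups of coordinates contribute to $\omega_{b_i}(b_j)$ as follows.

| | first group | $\{e_r\}$ | $\{e'_r\}$ |
|---|---|---|---|
| $j=i+1<n$ | $\sigma_i^2$ | $\sigma_{i-1}^2$ | $-\tau_i^2$ |
| $i+1<j<n$ | $\frac12\lVert a_i-a_j\rVert^2$ | $\tau_i^2$ | $-\tau_i^2$ |
| $j=n$ | $0$ | $\tau_i^2$ | $-\tau_i^2$ |

Adding along the rows gives (9). In a vanishing linear combination of the $b_i$, the coordinates $e_0,\dots,e_{n-2}$ successively force the coefficients of $b_1,\dots,b_{n-1}$ to vanish. Since $b_n\ne0$, the list is linearly independent. Moreover, $\|b_1\|\ge2$ and $\|b_n\|^2\le16+8$.

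Finally, let $T$ send a vector with first coordinate $t$ and $E$-coordinate $\eta$ to $\frac t4\zeta_n+2\eta$. Then $\|T\|\le3$ and $Tb_i=\zeta_i$. □

Next, we join infinitely many blocks. Fix $D>0$. For $l\ge1$, let $b^l_1,\dots,b^l_{n_l}$ be a block with span $U_l$, and assume that $\sum_l\|b^l_{n_l}\|\le D$. Let $X$ be the Hilbert direct sum $\mathbb R\oplus U_1\oplus U_2\oplus\cdots$, and let $o_0$ be a vector of norm $300D$ in the first summand. For $l=1,2,\dots$, proceed as follows.

**(C1)** Append the points $o_{l-1}+b^l_1,\dots,o_{l-1}+b^l_{n_l}$ to the list $u^4,u^5,\dots$. They form *stage $l$*.

**(C2)** Choose $\nu_l>0$ such that $\omega_{k+1}(z)\le\nu_l\,\omega_k(z)$ whenever $u^k$ and $u^{k+1}$ belong to stage $l$, and $z$ is either $0$ or a point of stages $1,\dots,l$ other than $u^k$. Set $\mu_k:=\nu_l$ for these $k$, and $\mu_k:=0$ for the last index of the stage.

**(C3)** Choose $\kappa_l>0$ and $q_l\in U_l$ such that $\langle b^l_i,q_l\rangle=\kappa_l(\nu_l+1)^i$ for all $i$, and $\|q_l\|\le\|b^l_{n_l}\|$. Set $o_l:=o_{l-1}+b^l_{n_l}+q_l$.

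These choices do not involve the later blocks, which may therefore be selected afterwards.

**Lemma 4.2** *Every sufficiently large $\nu_l$ satisfies* (C2), *and* (C3) *is then possible for every sufficiently small $\kappa_l$. Any such choices yield an infinite admissible sequence with center $p:=\lim_lo_l$, and $\|p\|\le302D$.*

*Proof* The assertion about (C3) follows from linear independence. Let $u^k=o_{l-1}+b^l_i$. By orthogonality and (9),

$$\omega_k(z)=\begin{cases}\omega_{b_i^l}(b_j^l),&\text{if }z=o_{l-1}+b^l_j,\\[2pt]-\kappa_l(\nu_l+1)^i,&\text{if $z$ belongs to a later stage or }z=p.\end{cases} \tag{10}$$

Thus (P2) holds for the points constructed at any given time, and their norms increase strictly. By (3), $\omega_k$ is positive at $0$ and at all earlier points. By (9), it is positive at the later points of its own stage, except at $u^{k+1}$ and at the last one. At these exceptions, both $\omega_k$ and $\omega_{k+1}$ vanish. Hence the finitely many inequalities in (C2) hold for large $\nu_l$.

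If $\mu_k=\nu_l$, then (10) gives

$$g_k(z)=-\kappa_l(\nu_l+1)^i<0\qquad\text{if $z$ belongs to a later stage or }z=p. \tag{11}$$

Together with (C2), this proves (P3) and (P4) for such $k$.

If $\mu_k=0$, then $g_k=\omega_{k+1}$ and $u^{k+1}$ is the first point of a stage. By (9) and (10), $g_k$ vanishes at the last point of that stage, and is negative on all later stages and at $p$. This proves (P3) and (P5) for such $k$.

Finally, $300D\le\|p\|\le302D$, and the points of stage $l$ lie within distance $3\sum_{r\ge l}\|b^r_{n_r}\|\le3D$ of $p$. This gives (P1). □

### 4.2 Main Lower Bounds

We begin with the converse of (2).

**Theorem 4.1** *Let $E$ be a real Hilbert space, let $\mathscr H:=E\times\ell^2$, and let $\Pi:\mathscr H\to E$ be the coordinate projection. Consider HVPPM with $x^0=0$ and $\alpha_k\equiv1$. Given $\{z^k\}_{k\ge0}\subset E$, put*

$$V:=\Big(\sup_k\|z^k\|^2+\sum_k\|z^{k+1}-z^k\|^2\Big)^{1/2}.$$

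*There is an absolute constant $c_0$ such that the following statements hold.*

*a) There is a problem* (1) *satisfying* (A1) *with*

$$\Pi x^{k+4}=z^k\qquad\text{for all }k\ge0$$

*if and only if $\{z^k\}$ converges strongly and $V<\infty$. Every such problem has $\rho\ge V/\sqrt2$, and one can be chosen scalar and Lipschitz, with $\rho\le c_0V$.*

*b) If $V<\infty$, whether or not $\{z^k\}$ converges, then for every $N\in\mathbb N$ there is a smooth pair with $\rho\le c_0V$ and $\Pi x^{k+4}=z^k$ for $0\le k\le N$.*

*Proof* a) Necessity and the bound $V\le\sqrt2\rho$ follow from (2). For sufficiency, we may assume that $V>0$, since otherwise $F=0$ works.

Let $R_l:=4^{1-l}V$. Split the nonnegative integers into consecutive finite intervals $I_1,I_2,\dots$, each with at least two elements, whose last elements $k_l$ satisfy

$$\sup_{k\ge k_l}\|z^k-z^{k_l}\|\le\frac{R_{l+1}}2,\qquad\sum_{k\ge k_l}\|z^{k+1}-z^k\|^2\le R_{l+1}^2. \tag{12}$$

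We carry out (C1)–(C3) with $D:=60V$, and define along the way vectors $\bar z^l\in E$ such that $\bar z^0=0$ and

$$\|\bar z^l-z^{k_l}\|\le R_{l+1}/2\qquad(l\ge1). \tag{13}$$

At stage $l$, the vectors $z^k-\bar z^{l-1}$, $k\in I_l$, satisfy the assumptions of Lemma 4.1 with $R=R_l$. This follows from the definition of $V$ if $l=1$, and from (12) and (13) otherwise. Multiply the resulting block by $3\cdot2^lR_l$, and divide the linear map by the same number. We obtain a block with $\|b^l_{n_l}\|\le2^{-l}D$ and a map $T_l:U_l\to E$, with $\|T_l\|\le2^{-l}$, which sends the block to the given vectors.

In (C3), take $\kappa_l$ so small that $\|T_lq_l\|\le R_{l+1}/2$. Then (13) holds for

$$\bar z^l:=\bar z^{l-1}+T_l(b^l_{n_l}+q_l)=z^{k_l}+T_lq_l .$$

Define $T:X\to E$ to be zero on the first summand and $T_l$ on $U_l$. Then $\|T\|\le1$ and $To_l=\bar z^l$, so $Tu^{k+4}=z^k$ for all $k$. The map

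$$\Lambda u:=\big(Tu,\ (I-T^*T)^{1/2}u\big)$$

is a linear isometry from $X$ into $E\times X$. By Lemma 4.2, $\{\Lambda u^k\}$ is admissible, with a center of norm at most $302\cdot60\,V$. Apply Proposition 3.1 (a) and identify $X\times\mathbb R$ with $\ell^2$. This proves (a) with $c_0=18120$.

b) Replace $z^k$ by $z^N$ for $k>N$, which does not increase $V$. Construct $\{\Lambda u^k\}$ as above, truncate it at index $N+4$, and apply Proposition 3.1 (b). □

**Remark 4.1** Already for $E=\mathbb R$, Theorem 4.1 shows that the step lengths can dominate, after a shift by four, any nonnegative square-summable sequence. Indeed, one can assign signs to its terms, always moving towards zero, so that the partial sums tend to zero. Likewise, for any integers $M_1,M_2,\dots$, there is a single problem with $\mathcal N_{2^{-l}}(\{x^k\})\ge M_l$ for all $l$. It suffices to let $z^k$ travel $M_l$ times between $0$ and $2^{-l}$ in sufficiently small steps.

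**Remark 4.2** The scalar examples transfer to every cone $K$, provided that $C$ is normalized by $\langle e,w\rangle=1$ for some $e\in\operatorname{int}K$ and all $w\in C$. In that case, $F:=f\,e$ generates the same iterates as $f$.

The next result concerns the objective values and the proximal residuals.

**Theorem 4.2** *Let $\{\varepsilon_k\}$ be a positive sequence tending to zero. There is a convex $1$-Lipschitz function $f$ on $\ell^2$, with a minimizer in the closed unit ball, such that HVPPM with $x^0=0$ and $\alpha_k\equiv1$ satisfies*

$$\|x^k-\tilde x^k\|\ge\varepsilon_k\qquad\text{and}\qquad f(x^k)\ge f(\tilde x^k)\ge\min f+\varepsilon_k$$

*for infinitely many $k$.*

*Proof* Let $D:=1/302$ and $\lambda_l:=2^{-l}D/5$. At stage $l$, use $\lambda_l$ times the block of Lemma 4.1 with all $\zeta_i=0$. Take $n_l=2$ for even $l$. The lengths of the odd stages will be chosen last. All points $u^j$ have norm at most $\|p\|\le1$.

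Let $l$ be even, and let $u^k,u^{k+1}$ be the points of stage $l$. If $z=0$ or $z=u^j$ with $j<k$, then $\omega_{k+1}(z)\le2$. For the same $z$, (3) and Lemma 2.1 (b) give

$$\omega_k(z)\ge\tfrac12\big(\|u^k\|^2-\|u^{k-1}\|^2\big)\ge\tfrac12\|b_1^l\|^2\ge2\lambda_l^2 .$$

Hence $\nu_l:=2/\lambda_l^2$ satisfies (C2), and $g_k(u^j)\le-2$ for $j<k$. We can now fix $\kappa_l$ depending only on $l$. By (11), $g_k(u^j)\le-\kappa_l$ for $j\ge k+2$.

Since $\|\nabla g_k\|\le1+\nu_l$, every $j\in J_k\setminus\{k,k+1\}$ satisfies

$$\gamma_j>-\bar g_k(u^j)\ge\frac{\min\{2,\kappa_l\}}{1+\nu_l}.$$

For the two remaining indices, Lemma 2.1 (b) gives

$$\gamma_k\ge\frac{\|b^l_2-b^l_1\|^2}{1+\nu_l},\qquad\gamma_{k+1}\ge\|b_1^{l+1}\|^2\ge4\lambda_{l+1}^2 .$$

Thus $\frac14\min_{j\in J_k}\gamma_j\ge c_l$, where $c_l>0$ does not depend on the lengths of the odd stages.

For each even $l$, choose $n_{l-1}$ so large that $\varepsilon_j\le\min\{c_l,3c_l^2\}$ for all $j\ge n_{l-1}$. Let $f$ be given by Proposition 3.1 (a). By (8), the required lower bounds hold at the first index of every even stage. The inequality $f(x^k)\ge f(\tilde x^k)$ holds for every proximal step. □

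The preceding constructions use an unbounded number of dimensions. We now show that uniformity already fails in a fixed dimension.

**Theorem 4.3** *For every integer $N\ge3$, there is a smooth pair on $\mathbb R^6$, with a common minimizer of norm one, such that HVPPM with $x^0=0$ and $\alpha_k\equiv1$ satisfies*

$$\|x^{2k}-x^k\|\ge10^{-4}\qquad\text{for all }1\le k\le N.$$

*In particular, this class of problems admits neither a uniform bound on the number of $10^{-4}$-fluctuations nor a uniform rate of metastability.*

*Proof* For $k\ge4$, let $t_k:=k+60$ and consider the unit vectors

$$a_k:=\tfrac1{\sqrt2}\big(\exp(\mathrm i\log t_k),\ \exp(8\mathrm i/\sqrt{t_k})\big)\in\mathbb C^2=\mathbb R^4 .$$

Since $t_k\ge64$,

$$\sum_{r\ge k}\|a_{r+1}-a_r\|^2\le\frac12\sum_{r\ge k}\big(t_r^{-2}+16t_r^{-3}\big)\le\frac5{8(t_k-1)}\le\frac1{t_k}. \tag{14}$$

We claim that

$$\|a_j-a_k\|^2>\sum_{r=k}^{j-1}\|a_{r+1}-a_r\|^2\qquad(j\ge k+2). \tag{15}$$

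If $t_j\le4t_k$, each of the two angles moves monotonically through less than $\pi/2$. The increments then have pairwise positive inner products, which gives (15). If $t_j>4t_k$, the second angles differ by a number in $[4/\sqrt{t_k},1]$. Hence $\|a_j-a_k\|^2\ge32/(\pi^2t_k)$, and (15) follows from (14).

Let $X:=\mathbb R\times\mathbb R^4$ and $p:=(1,0)$. For parameters $\theta=(\theta_4,\dots,\theta_{2N})$ near zero, define

$$\chi_k:=(1+\theta_k,\ \tau_ka_k),\qquad u^k:=\chi_k/\|\chi_k\|^2\qquad(4\le k\le2N).$$

Here $\tau_{2N}:=1/200$, and the other $\tau_k$ are determined backwards by $\langle\chi_k,\chi_{k+1}\rangle=\|\chi_{k+1}\|^2$. This equation is linear in $\tau_k$, with coefficient $\tau_{k+1}\langle a_k,a_{k+1}\rangle$. At $\theta=0$ it reduces to $\tau_{k+1}=\tau_k\langle a_k,a_{k+1}\rangle$, and all these coefficients are positive. The points $u^k$ are therefore well defined and continuous in $\theta$ near zero.

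Direct computation gives

$$\omega_k(u^j)=\frac{\langle\chi_j-\chi_k,\chi_j\rangle}{\|\chi_k\|^2\|\chi_j\|^2},\qquad\omega_k(p)=-\theta_k\|u^k\|^2. \tag{16}$$

In particular, $\omega_k(u^{k+1})=0$ for every such $\theta$.

Consider first $\theta=0$. For $k<j$,

$$\frac{\tau_j}{\tau_k}=\prod_{r=k}^{j-1}\Big(1-\tfrac12\|a_{r+1}-a_r\|^2\Big)\ge1-\frac12\sum_{r=k}^{j-1}\|a_{r+1}-a_r\|^2 .$$

By (14), $1/200\le\tau_k<1/150$. Therefore

$$\|u^k-p\|<\frac1{100},\qquad\frac{\tau_k}{\|\chi_k\|^2}>\frac1{250}. \tag{17}$$

Moreover, $\tau_j>\tau_k\langle a_k,a_j\rangle$ for all $j\notin\{k,k+1\}$. This follows from (15) if $j\ge k+2$, and from $\tau_j>\tau_k$ if $j<k$. By (16), $\omega_k(u^j)>0$ for these $j$. We can thus fix $\nu>0$ such that

$$\omega_{k+1}(z)<\nu\,\omega_k(z) \tag{18}$$

whenever $4\le k<2N$ and either $z=0$ or $z=u^j$ with $4\le j\le2N$, $j\notin\{k,k+1\}$.

Now take $\theta_k:=\kappa(\nu+1)^k$, with $\kappa>0$ so small that (17) and (18) persist and the points remain distinct. Put $\mu_k:=\nu$ for $k\ge4$. Conditions (P1), (P2) and (P4) hold, and (P5) is vacuous. Since $\|u^{k+1}\|\ge\|u^k\|$, (16) gives

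$$g_k(p)=-\theta_{k+1}\|u^{k+1}\|^2+\nu\theta_k\|u^k\|^2<0\quad(k\ge4),\qquad g_3(p)=\omega_4(p)<0 .$$

So the sequence is admissible, and Proposition 3.1 (b) realizes it with a smooth pair on $\mathbb R^6$.

For $4\le k\le N$, the first angles of $a_k$ and $a_{2k}$ differ by a number in $[\log\frac{17}{16},\log2]$. Hence $\|a_{2k}-a_k\|>0.04$. For unit vectors $a,a'$, we have $\|\lambda a-\lambda'a'\|^2\ge\lambda\lambda'\|a-a'\|^2$. Thus (17) yields $\|x^{2k}-x^k\|>0.04/250>10^{-4}$.

For $k\le3$, note that $x^1,x^2,x^3$ lie at distances $\sqrt{80}/68$, $3/68$ and $1/68$ from $(p,0)$, whereas $x^4$ and $x^6$ lie within $1/100$ of it. The triangle inequality gives the bound in these cases.

Finally, the pairs $(1,2),(2,4),(4,8),\dots$ provide at least $\log_2N$ fluctuations, and every set $\{x^k,\dots,x^{2k+1}\}$ with $0\le k\le N$ has diameter at least $10^{-4}$. □

### 4.3 Uniform Bounds That Remain Valid

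Call $j$ an *update index* if $F(\tilde x^j)\preceq F^{lev}_{j-1}$. The index $0$ is one, because $\psi_{F(x^0)}(\tilde x^0)\le\psi_{F(x^0)}(x^0)=0$. Let $j(k)$ be the last update index not exceeding $k$, and put $y^k:=\tilde x^{j(k)}$. Thus $F(y^k)=F_k^{lev}$.

The last theorem shows that these points behave uniformly, and that Theorem 4.3 requires two objectives.

**Theorem 4.4** *Assume* (A1), *and let $0<\varepsilon\le\rho$.*

*a) For any problem* (1), *we have $\mathcal N_\varepsilon(\{y^k\})\le100(\rho/\varepsilon)^4$, and $\{y^k\}$ converges strongly to a weakly efficient solution. Moreover, with $\bar\alpha:=\sup_k\alpha_k$,*

$$\min_{w\in C}\langle F(y^k)-F(z),w\rangle\le\frac{\bar\alpha\rho(\rho+\|z\|)}{\sqrt{k+1}}\qquad\text{for all }z\in\mathscr H,\ k\ge0. \tag{19}$$

*b) If the problem is scalar, the objective $f$ has $L$-Lipschitz gradient and $\alpha_k\equiv1$, then*

$$\mathcal N_\varepsilon(\{x^k\})\le\big(2+48\sqrt L\big)^2(\rho/\varepsilon)^5 .$$

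*Proof* Write $r_k:=\|x^k\|$, $d_k:=\|x^{k+1}-x^k\|$ and $\delta_k:=\|y^k-x^{j(k)}\|$. Since $x^{k+1}\in W_k$, (3) gives $d_k^2\le r_{k+1}^2-r_k^2$. By Proposition 2.1, $r_k\le\rho$ and $\delta_k\le d_{j(k)}\le\rho$.

For $i\le k$, we have $y^k\in S_k\subset S_i\subset W_i$ and $\|y^k\|\le r_k+\delta_k$. Hence, by (3),

$$\|y^k-x^i\|^2\le\|y^k\|^2-r_i^2\le r_k^2-r_i^2+3\rho\delta_k. \tag{20}$$

a) Consider $n\ge1$ fluctuations of $\{y^k\}$ as in (4). Replacing every index $k$ by $j(k)$, we may assume that all the indices are update indices. For update indices $i<k$, (20) gives

$$\|y^k-y^i\|^2\le2\|y^k-x^i\|^2+2d_i^2\le4(r_k^2-r_i^2)+6\rho d_k .$$

Summing over the $n$ pairs and using $\sum_kd_k^2\le\rho^2$, we obtain

$$n\varepsilon^2\le4\rho^2+6\rho^2\sqrt n\le10\rho^2\sqrt n .$$

This proves the fluctuation bound. Since $\varepsilon$ can be arbitrarily small, $\{y^k\}$ converges strongly to some $y$, and $y\in S$ because the sets $S_k$ are closed and nested.

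Write $\psi_j:=\psi_{F_j^{lev}}$. For every $j\ge0$,

$$\psi_j(z)\ge\psi_{j-1}(z)-\psi_{j-1}(\tilde x^j)\ge\langle\tilde v^j,z-\tilde x^j\rangle .$$

At an update index, the first inequality follows from subadditivity of the maximum. At any other index, it follows from $\psi_j=\psi_{j-1}$ and $\psi_{j-1}(\tilde x^j)>0$. The second is the subgradient inequality. Since $\psi_k\ge\psi_j$ for $j\le k$, we get

$$-\psi_k(z)\le\langle\tilde v^j,\tilde x^j-z\rangle\le\langle\tilde v^j,x^j-z\rangle\le\bar\alpha\,d_j(\rho+\|z\|).$$

Choosing $j\le k$ with $d_j\le\rho/\sqrt{k+1}$ gives (19). As $F(y)\preceq F(y^k)$ for all $k$, it follows that $\min_{w\in C}\langle F(y)-F(z),w\rangle\le0$ for every $z$. Thus $y$ is weakly efficient.

b) Here $\hat x$ minimizes $f$, and $\delta_k=\|\nabla f(y^k)\|$. By smoothness and (19) with $z=\hat x$,

$$\delta_k^2\le2L\big(f(y^k)-f(\hat x)\big)\le4L\rho^2/\sqrt{k+1}.$$

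For $i<k$, apply (20) to both $x^i$ and $x^k$ to obtain

$$\|x^k-x^i\|^2\le2(r_k^2-r_i^2)+12\rho\delta_k\le2(r_k^2-r_i^2)+24\sqrt L\,\rho^2k^{-1/4}.$$

Given $n\ge1$ fluctuations of $\{x^k\}$ as in (4), we have $l\varepsilon\le\sum_{j<k_l}d_j\le\rho\sqrt{k_l}$. Hence $\sum_lk_l^{-1/4}\le2\sqrt{n\rho/\varepsilon}$, and

$$n\varepsilon^2\le2\rho^2+48\sqrt L\,\rho^2\sqrt{n\rho/\varepsilon}\le\big(2+48\sqrt L\big)\rho^2\sqrt{n\rho/\varepsilon}.$$

Solving for $n$ completes the proof. □

## 5 Conclusion

This paper shows that strong convergence and square-summability of the steps characterize the orthogonal projections of the iterates of HVPPM, for constant parameters and after four initial iterations. Under (A1) alone, therefore, no further property of the tails of these sequences can be proved if it is inherited by orthogonal projections. Smoothness restores a uniform bound on fluctuations for one objective but not for two, even in dimension six.

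In our examples, the method finds a weakly efficient point early and stores its value as the level, while the iterates continue to move where the scalarized objective is nearly flat. Theorem 4.4 suggests reporting the points $y^k$, which are computed anyway. The construction relies on the level term in $H_k$, and we make no claim about the original method of [14].

We do not know whether the exponents in Theorem 4.4 are optimal, or whether every infinite sequence in Theorem 4.1 (a) can be obtained from a single smooth pair.

## References

1. Bauschke, H.H., Combettes, P.L.: A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. Math. Oper. Res. **26**(2), 248–264 (2001)
2. Bello Cruz, J.Y., Iusem, A.N.: A strongly convergent method for nonsmooth convex minimization in Hilbert spaces. Numer. Funct. Anal. Optim. **32**(10), 1009–1018 (2011)
3. Bolte, J., Pauwels, E.: Curiosities and counterexamples in smooth convex optimization. Math. Program. **195**, 553–603 (2022)
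4. Bonnel, H., Iusem, A.N., Svaiter, B.F.: Proximal methods in vector optimization. SIAM J. Optim. **15**(4), 953–970 (2005)
5. Daniilidis, A., David, G., Durand-Cartagena, E., Lemenant, A.: Rectifiability of self-contracted curves in the Euclidean space and applications. J. Geom. Anal. **25**, 1211–1239 (2015)
6. Greenbaum, A., Pták, V., Strakoš, Z.: Any nonincreasing convergence curve is possible for GMRES. SIAM J. Matrix Anal. Appl. **17**(3), 465–469 (1996)
7. Güler, O.: On the convergence of the proximal point algorithm for convex minimization. SIAM J. Control Optim. **29**(2), 403–419 (1991)
8. Haugazeau, Y.: Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes. Thèse, Université de Paris (1968)
9. Iusem, A.N., Melo, J.G., Serra, R.G.: A strongly convergent proximal point method for vector optimization. J. Optim. Theory Appl. **190**, 183–200 (2021)
10. Kohlenbach, U., Safarik, P.: Fluctuations, effective learnability and metastability in analysis. Ann. Pure Appl. Logic **165**(1), 266–304 (2014)
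11. Leuştean, L., Pinto, P.: Quantitative results on a Halpern-type proximal point algorithm. arXiv:2001.10040 (2020)
12. Pang, C.H.J.: First order constrained optimization algorithms with feasibility updates. arXiv:1506.08247 (2015)
13. Pinto, P.: On the finitary content of Dykstra's cyclic projections algorithm. arXiv:2306.09791 (2023)
14. Solodov, M.V., Svaiter, B.F.: Forcing strong convergence of proximal point iterations in a Hilbert space. Math. Program. **87**(1), 189–202 (2000)
15. Taylor, A.B., Hendrickx, J.M., Glineur, F.: Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program. **161**, 307–345 (2017)
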